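# The Price of Truthfulness in Sampling Complexity for Bandit Auctions with Slots of Different Quality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much truthfulness slows a sponsored search auction that samples advertisements and then commits to the optimal assignment with probability $1-\delta$. There are $N$ advertisers and $K<N$ slots of known qualities $1=s_1\ge\dots\ge s_K$. Click probabilities are separable, and $\delta\le\min\{1/N,1/16\}$. We require truthfulness in expectation at every horizon and allow arbitrary randomization and payments.

For $\delta\le s_K$, truthfulness multiplies the number of sampling rounds by $\Theta(1/s_K)$ in the worst case. The worst case is over instances whose values and click-through rates lie in fixed ranges and whose gaps are at least $2^{-1/\delta}$. The factor is constant for equal slots and exponential in $K$ for geometrically decaying slots. We also find the factor, up to universal constants, when $\delta>s_K$. For a single-slot auction that must also name the runner-up it is $\Theta(1/\delta)$.

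## 1. INTRODUCTION

A keyword auction needs two kinds of information to maximize welfare. Values per click must be elicited from the advertisers, and click-through rates must be measured by displaying advertisements. One would like to know whether the first task delays the second.

Gonen and Pavlov [8] posed this question for slots of different quality. Their MAFIA mechanism adapts the successive elimination algorithm of [6]. It samples until the best $K$ advertisers and their order are known, and then fixes the assignment. They argued that it is both truthful and optimal in sampling complexity. It was later observed that its truthfulness is not guaranteed (see the account in [7]). This leaves open whether some other mechanism has both properties.

Subsequent work concentrated on regret. Truthfulness for every realization of the clicks leads to $\Omega(T^{2/3})$ regret bounds over $T$ rounds [3, 5], with further negative results for several slots [4, 7]. These bounds can be avoided by ignoring gaps below a resolution fixed in advance [13].

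Truthfulness in expectation, by contrast, has appeared to be essentially free. Babaioff, Kleinberg and Slivkins [2] supply payments for a slight perturbation of any monotone allocation rule. Monotone single-slot rules with nearly optimal regret exist for stochastic clicks [2] and even for adversarial clicks [9]. As noted in [3], a lower bound for this notion must either restrict the payments or follow from monotonicity itself.

We prove a lower bound that follows from monotonicity itself. We are not aware of an earlier one for stochastic bandit auctions in which each advertiser has a single private value. Its source is that a better slot yields information faster, an effect familiar from non-strategic ranking [11]. The quickest way to decide a close contest for a low slot is to show the contestants in the top slot. But this rewards an advertiser for lowering his bid until he is in a close contest.

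Our main result is that the worst-case slowdown caused by truthfulness is $\Theta(1/\sigma)$, where

$$\sigma=\min_{1\le m\le K}\frac{(s_{K-m+1}+\dots+s_K)+\delta\,(s_1+\dots+s_m)}{m}. \tag{1}$$

This holds for truthfulness in expectation at every horizon, for $\delta\le\min\{1/N,1/16\}$, and over the regular instances defined in section 2.1. The constants are universal. Three cases illustrate the formula.

- If $s_K$ is bounded below by a constant, the slowdown is constant. The combination of properties sought in [8] is then attainable.
- If $s_j=\beta^{j-1}$ and $\delta\le s_K$, the slowdown is $\Theta(\beta^{-(K-1)})$. No choice of prices or sampling rule avoids it.
- If $s=(1,0)$, there is one real slot and the mechanism must also name the runner-up, who sets the second price. The slowdown is $\Theta(1/\delta)$, although non-strategic sampling depends only logarithmically on $1/\delta$.

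The matching mechanism throttles each advertiser's exposure to roughly the quality of the slot being contested. When slots are very poor, it spends part of its error probability on giving their holders extra clicks. Its payments are those of [2], and its nested confidence intervals follow the NewCB rule of that paper.

**Organization:** Section 2 gives the model. Section 3 explains the obstacle with two slots. Section 4 presents the mechanism. Section 5 proves its truthfulness and sampling complexity, followed by the lower bound and the main theorem. Section 6 concludes.

## 2. THE MODEL

There are $N$ risk neutral advertisers with quasi-linear utilities and $K$ slots, where $1\le K<N$. Advertiser $i$ has a private value $v_i\in(0,1]$ per click and a click-through rate $\alpha_i\in(0,1)$ unknown to the mechanism. He submits one bid $b_i\in(0,1]$ at the start.

In each round the slots are assigned to distinct advertisers or left blank. Advertiser $i$ in slot $j$ is clicked with probability $s_j\alpha_i$, independently of everything else. The qualities $1=s_1\ge\dots\ge s_K\ge0$ are known. In the notation of [8], $s_j$ is the factor $\beta^1_2\cdots\beta^1_j$ appearing in the utilities. A slot of quality zero is a rank that must be announced but receives no clicks.

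The *score* of $i$ is $x_i=v_i\alpha_i$. An *instance* $\nu=(v,\alpha)$ has distinct scores $x_{(1)}>\dots>x_{(N)}$. The top $K$ advertisers are *winners* and the rest are *losers*. The *correct assignment* gives slot $j$ to the advertiser of rank $j$. We write

$$d_j=x_{(j)}-x_{(j+1)}\quad(j\le K),\qquad d_{\min}=\min_{j\le K}d_j,\qquad \Delta_i=x_{(K)}-x_i\quad(i\text{ a loser}).$$

Throughout, $0<\delta\le\min\{1/N,1/16\}$. From (1),

$$\max\{s_K,\delta/K\}\le\sigma\le s_K+\delta. \tag{2}$$

### 2.1 The Bandit Problem

An *algorithm* $A$ receives the bids and chooses assignments adaptively, possibly at random. At a stopping time it commits to an assignment, which is displayed in all later rounds.

The *sampling complexity* $T_A(\nu)$ is the least $t$ such that, on bids $v$, with probability at least $1-\delta$ the algorithm has committed to the correct assignment by the end of round $t$. The algorithm is *$\delta$-correct* if $T_A(\nu)$ is finite on every instance.

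The *exposure* $W_i(t;\nu)$ is the expected total quality of the slots given to $i$ in the first $t$ rounds. His expected number of clicks is $\alpha_iW_i(t;\nu)$.

A *mechanism* is an algorithm together with payments. These may be any integrable functions of the bids and the history so far, of either sign. It is *$g$-truthful at horizon $t$* if, for all click-through rates and all bids of the others, no false bid raises an advertiser's expected utility over the first $t$ rounds by more than $g$. It is *truthful* if this holds with $g=0$ for every $t$. Truthfulness in each separate round, which [8] aims for, implies this property.

An instance is *regular* if all $v_i\in[1/2,1]$, all $\alpha_i\in[1/8,1/4]$, and $d_{\min}\ge2^{-1/\delta}$. The last condition absorbs the usual $\log\log(1/d_{\min})$ term into $\log(1/\delta)$. The *price of truthfulness* is

$$\mathrm{PoT}=\sup_A\ \inf_M\ \sup_{\nu\text{ regular}}\frac{T_M(\nu)}{T_A(\nu)},$$

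where $A$ ranges over $\delta$-correct algorithms and $M$ over truthful $\delta$-correct mechanisms. Since $M$ may depend on $A$, any value above 1 is due to truthfulness alone.

## 3. ILLUSTRATION FOR THE TWO SLOT CASE

This section is informal. Take two slots of qualities $1$ and $s$, and three advertisers. Advertiser 1 is clearly best, and advertiser 2 leads advertiser 3 by a small gap $d$. Certifying this lead requires giving advertiser 2 an exposure of about $\ln(1/\delta)/d^2$. A non-strategic algorithm alternates advertisers 2 and 3 in the top slot and finishes in about that many rounds.

Now let advertiser 2 raise his bid so that he is comfortably second. The instance becomes easy, the algorithm soon commits, and he receives exposure $s$ per round. A truthful mechanism cannot give him more at the lower bid than at the higher one. The close contest must therefore last about $\ln(1/\delta)/(sd^2)$ rounds.

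There is one source of slack. At the higher bid the mechanism may, with probability $\delta$, commit wrongly and give him the top slot. This raises the permitted rate to about $s+\delta$. When several advertisers need this slack they must share it, which leads to (1).

## 4. THE THROTTLED ELIMINATION AUCTION (TEA)

Set

$$\eta=\frac\delta6,\qquad \mu=\frac{\delta}{4N},\qquad \lambda=\max\Big\{s_K,\frac\sigma7\Big\},\qquad p_j=\max\{s_j,\lambda\}.$$

Let $h=1$ if $\lambda=s_K$, and $h=K$ otherwise.

The mechanism plans in *steps*, using $K$ ideal *positions* of qualities $p_1\ge\dots\ge p_K=\lambda$. In each step it issues a *request*. A request gives some advertisers pairs $(j,y)$, consisting of distinct positions $j$ and intensities $y\le p_j$. Position $j$ is *weak* if $s_j<\lambda$. Let $u$ be the number of weak positions, and if $u\ge1$ let $\bar s=(s_1+\dots+s_u)/u$.

Advertisers not yet rejected or placed are *survivors*, and $n$ denotes their current number. The counts $n>K$ form the *selection phase*. A count $2\le n\le K$ belongs to *matching phase* $c=\lceil\log_2(p_{n-1}/\lambda)\rceil$. There are at most $K$ phases.

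Each survivor has an interval $[L_i,U_i]$ for $\alpha_i$. Whenever a phase starts, all samples are discarded and the intervals are reset to $[0,1]$. Using the modified bids $\tilde b$ of table 1, we say that $k$ *dominates* $i$ if $\tilde b_kL_k>\tilde b_iU_i$.

**Table 1: The main algorithm**

1. Mark each advertiser independently with probability $\mu$. If $i$ is unmarked, set $\tilde b_i=b_i$. If he is marked, set $\tilde b_i=b_i\xi_i^{1/(1-\mu)}$ for an independent uniform $\xi_i\in(0,1)$.
2. In all rounds, charge $i$ the price $b_i$ per click if he is unmarked, and $b_i(1-1/\mu)$ if he is marked.
3. While $n>K$: run a block, then simultaneously reject all survivors dominated by at least $K$ survivors.
4. While $n>1$: if some survivor is dominated by all other survivors, place him in position $n$. Otherwise run a block. An advertiser placed in position $j$ gets $(j,p_j)$ in every later request.
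5. Place the last survivor in position 1. Draw one assignment for the final request by table 3, and commit to it.

**Table 2: Running a block**

1. In the selection phase and in matching phase 0, let $q=h\lambda$. Split the survivors into $h\lceil n/K\rceil$ possibly empty groups of size at most $K/h$. In uniformly random order, *test* one group per step in the top positions with intensity $q$, and record its clicks. The other survivors get nothing.
2. In matching phase $c\ge1$, let $q=2^{c-1}\lambda$. Split the survivors into two nonempty groups. In uniformly random order, test one group per step in the top positions with intensity $p_{n-1}$. The other group fills the remaining positions up to $n$ with intensity $p_n$. Record each test click independently with probability $q/p_{n-1}$.
3. Let $w_l=\lceil 3\cdot4^l\ln(14N^2l^2/\delta)/q\rceil$ for $l\ge1$. If this is block $w_l$ of the phase, let $\hat\alpha_i$ be $i$'s recorded clicks divided by $qw_l$. Intersect his interval with $[\hat\alpha_i-2^{-l},\hat\alpha_i+2^{-l}]$, unless the result would be empty.

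**Table 3: Displaying a request in one round**

1. With probability $1-\eta$ the round is *ordinary*. Independently, show each advertiser holding $(j,y)$ in slot $j$ with probability $y/p_j$. This completes the step.
2. Otherwise the round is a *lottery*. Match the weak positions uniformly at random to slots $1,\dots,u$. Show an advertiser holding $(j,y)$, with $j$ weak, in the matched slot with probability
$$\frac{(1-\eta)\,y\,(\lambda-s_j)}{\eta\,\bar s\,\lambda}.$$
Show nobody else, record nothing, and repeat the request in the next round.

## 5. THE ANALYSIS

We first analyze TEA and then show that its worst-case slowdown cannot be improved.

### 5.1 Truthfulness

**Lemma 1.** *TEA is well defined. An advertiser holding $(j,y)$ receives expected slot quality $(1-\eta)y$ from a draw of table 3. Each block gives each survivor one independent Bernoulli$(q\alpha_i)$ recorded outcome.*

Proof. The top $K/h$ slots have quality at least $h\lambda$. This is immediate if $\lambda=s_K$. Otherwise (2) gives $7\lambda=\sigma<\lambda+1/N$, so $K\lambda<1=s_1$.

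In matching phase $c\ge1$, tests use positions $j\le n-1$, and $s_{n-1}=p_{n-1}>q\ge\lambda$. Hence all requests are legal, and every test uses a position with $p_j=s_j$. In an ordinary round a test of intensity $y$ is therefore clicked independently with probability $y\alpha_i$. This proves the last assertion.

If $u\ge1$, taking $m=u$ in (1) gives $7\lambda\le\lambda+\delta\bar s$. Thus $\eta\bar s\ge\lambda$, and the lottery probability is at most 1. A weak position receives expected quality

$$(1-\eta)\frac{ys_j}{\lambda}+(1-\eta)\frac{y(\lambda-s_j)}{\lambda}=(1-\eta)y.$$

Every other position receives $(1-\eta)y$ from ordinary rounds alone. ∎

By lemma 1 we may draw all recorded outcomes in advance, in an *array* indexed by phase, advertiser and block number. Its law does not depend on the bids. The array defines intervals for every advertiser after any number of blocks of any phase, whether or not he is still being tested. These intervals are nonempty and nested. Within a phase, domination is therefore a strict partial order that grows with the number of blocks.

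The array and the modified bids determine the survivors in every step. Let the *rate* $r_i(z)$ be $i$'s intensity in step $z$, averaged over the order of the groups. The final request is repeated in all steps after commitment. The rate is $0$ after rejection and $p_j$ after placement in position $j$. For one of $n$ survivors it is

$$\rho_n=\frac{\lambda}{\lceil n/K\rceil}\quad(n>K),\qquad \rho_n=\frac{p_{n-1}+p_n}{2}\quad(2\le n\le K).$$

The throttling makes these rates interlace with the positions:

$$\rho_N\le\dots\le\rho_{K+1}\le p_K\le\rho_K\le p_{K-1}\le\dots\le\rho_2\le p_1. \tag{3}$$

Write $R_i(z)=r_i(1)+\dots+r_i(z)$.

**Lemma 2.** *For every array, every $z$ and all modified bids of the others, $R_i(z)$ is nondecreasing in $\tilde b_i$.*

Proof. Compare a low run with a high run in which $\tilde b_i$ is larger. Primes refer to the high run, and we drop the subscript $i$. After equal numbers of blocks of the same phase:

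(∗) Every dominator of $k\ne i$ in the low run dominates $k$ in the high run. Every dominator of $i$ in the high run dominates $i$ in the low run.

Let $B_w$ be the set of advertisers dominated by fewer than $K$ of all $N$ advertisers after $w$ selection blocks. These sets decrease with $w$. We proceed by three claims.

**Claim 1.** *We have $|B_w|\ge K$, and during selection the survivors after $w$ blocks are exactly $B_w$. If $i\in B_w$, then $i\in B'_w\subseteq B_w$.*

Proof. Take an advertiser outside $B_w$. List his dominators in a linear order extending domination, dominant ones first. By transitivity, each of the first $K$ is dominated only by earlier members of the list, and so lies in $B_w$. Every outsider is thus dominated by $K$ members of $B_w$. This gives $|B_w|\ge K$ and, by induction on $w$, identifies the survivors. The last assertion follows from (∗). □

**Claim 2.** *The lemma holds if the low run rejects $i$ or never finishes selection.*

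Proof. Let $w\le\infty$ be the number of blocks in which the low run tests $i$. Extend $R$ and $R'$ linearly between integers. Each selection block that tests $i$ adds $q$, so $R$ never exceeds $qw$.

By claim 1, each of the first $w$ selection blocks that the high run performs also tests $i$, at a rate at least as large. If the high run finishes selection in fewer than $w$ blocks, then $i$ survives it. His rate is afterwards at least $\lambda$, which is at least every selection rate. Hence $R'$ reaches each level below or equal to $qw$ no later than $R$ does, and $R'\ge R$. □

Suppose from now on that the low run finishes selection with $i$ surviving. Counting placements one at a time, let $S_K\supset\dots\supset S_m$ be its successive survivor sets containing $i$, with $|S_n|=n$. Thus the low run either places $i$ in position $m$ or stays at $S_m$ forever.

**Claim 3.** *The high run also passes through $S_K,\dots,S_m$. It reaches each set no later, and after no more blocks of the relevant phase. Until it reaches $S_m$, it has at most as many survivors as the low run in every step.*

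Proof. By claim 1, $B'_w\subseteq B_w$ up to the end of the low run's selection. The high run's selection blocks are therefore no longer, and in each step it has no more survivors. Since $|B'_w|\ge K$, it finishes selection with the same set $S_K$.

Suppose the assertion holds for $S_n$ with $n>m$, and the low run next places $k\ne i$, after $w$ blocks of the phase. By (∗), all other members of $S_n$ dominate $k$ after $w$ blocks in the high run as well. Domination grows and is antisymmetric, so $k$ dominates none of them at any time in this phase. The high run therefore places $k$ next, after at most $w$ blocks. Block length is constant within a matching phase, which completes the induction. □

Let the two runs reach $S_m$ at the ends of steps $z_0$ and $z_0'\le z_0$. By claim 3 and (3), $r'\ge r$ through step $z_0'$, and $r'\ge p_m$ afterwards. Hence in every step

$$\min\{r',p_m\}\ge\min\{r,p_m\}. \tag{4}$$

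If $m=1$ this proves the lemma. Otherwise let $e\le\infty$ be the number of steps the low run spends at $S_m$. The excess $(r-p_m)_+$ equals $\rho_m-p_m$ in the $e$ steps after $z_0$, and is zero elsewhere.

We show that $r'\ge\rho_m$ in the $e$ steps after $z_0'$. If the high run does not place $i$ in position $m$, then by (3) this holds forever. If it does, then (∗) shows that $i$ becomes dominated by all of $S_m\setminus\{i\}$ at a block number no smaller than in the low run. By claim 3 the high run entered $S_m$ at a block number no larger. So it stays there for at least $e$ steps.

Every partial sum of $(r'-p_m)_+$ is therefore at least the corresponding partial sum of $(r-p_m)_+$. Adding the partial sums of (4) gives $R'\ge R$. ∎

**Lemma 3.** *TEA is truthful.*

Proof. Fix a horizon $t$ and the modified bids. For bookkeeping, keep tossing the coins that make rounds ordinary after commitment. These coins are independent of the sequence of requests. Let $Z\sim\mathrm{Bin}(t,1-\eta)$ count the ordinary rounds.

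The expected number of the first $t$ rounds spent in step $z$, multiplied by $1-\eta$, is the probability $\Pr[Z\ge z]$ that this step is completed. By lemma 1, the exposure of $i$ is

$$\sum_{z\ge1}\Pr[Z\ge z]\;\mathbb E\,r_i(z)=\mathbb E\,R_i(Z).$$

By lemma 2 this is nondecreasing in $\tilde b_i$.

The rest is the payment argument of [2]. Let $F(x)$ be $i$'s expected number of clicks by round $t$ given $\tilde b_i=x$, averaged over the others' modified bids. Let $G(b)=\mathbb E\,F(b\xi_i^{1/(1-\mu)})$. Both functions are nondecreasing, and so is his expected number of clicks $H(b)=(1-\mu)F(b)+\mu G(b)$ at bid $b$.

The function

$$bG(b)=(1-\mu)\,b^{\mu}\int_0^bF(x)x^{-\mu}\,dx$$

is locally absolutely continuous, tends to 0 as $b\to0$, and has derivative $H(b)$ almost everywhere. The expected payment is thus $bH(b)-bG(b)=bH(b)-\int_0^bH$. The expected utility $(v_i-b)H(b)+\int_0^bH$ is maximized at $b=v_i$, since $H$ is nondecreasing. ∎

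### 5.2 Welfare Maximization and Sampling Complexity

Let $\Lambda=\ln\!\big(14N^2\log_2^2(8/d_{\min})/\delta\big)$. On regular instances $\Lambda=O(\ln(1/\delta))$.

**Theorem 1.** *TEA is truthful and $\delta$-correct. On every instance its sampling complexity is at most a universal constant times*

$$\Lambda\left(\min\Big\{\sum_{j=1}^K\frac1{(s_j+\sigma)d_j^2},\ \frac1{\sigma d_{\min}^2}\Big\}+\frac1{K\sigma}\sum_{i\text{ loser}}\frac1{\Delta_i^2}\right).$$

Proof. Truthfulness is lemma 3. Some advertiser is marked with probability at most $\delta/4$. By Bernstein's inequality, after $w_l$ blocks of a phase,

$$\Pr\big[|\hat\alpha_i-\alpha_i|>2^{-l}\big]\le2e^{-qw_l4^{-l}/3}\le\frac{\delta}{7N^2l^2}.$$

The sum over advertisers, phases and $l$ is at most $\delta/4$. Assume that none of these events occurs.

Then every domination agrees with the scores, so all rejections and placements are correct. After $w_l$ blocks, both ends of $i$'s interval are within $2^{1-l}$ of $\alpha_i$. Two advertisers whose scores differ by at least $d\ge d_{\min}$ are therefore comparable once $2^{2-l}<d$. The least such $l$ has $2^l\le8/d$, so this takes at most $193\Lambda/(qd^2)$ blocks.

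A selection block has at most $h(2+(n-K)/K)$ steps, where $n-K$ counts the surviving losers. Loser $i$ takes part in at most $193\Lambda/(h\lambda\Delta_i^2)$ blocks, and $\Delta_i\ge d_K$. The number of selection steps is therefore at most

$$\frac{193\Lambda}{\lambda}\Big(\frac2{d_K^2}+\frac1K\sum_{i\text{ loser}}\frac1{\Delta_i^2}\Big).$$

In matching phase $c$, the block length divided by $q$ is at most $4/(2^c\lambda)$. The phase takes at most $772\Lambda\max_j1/(2^c\lambda d_j^2)$ steps, where $j+1$ ranges over its counts. Since $p_j\le2^c\lambda$ for these $j$, the sum over $c$ is at most $772\Lambda\sum_j1/(p_jd_j^2)$. By summing a geometric series, it is also at most $1544\Lambda/(\lambda d_{\min}^2)$.

As $\lambda\ge\sigma/7$ and $p_j\ge(s_j+\sigma)/8$, the total number of steps is at most a deterministic integer $z$ of the stated order. By Markov's inequality, more than $z$ of the first $2z$ rounds are lotteries with probability at most $2\eta$. The final draw is a lottery with probability $\eta$, and otherwise it is the correct assignment. The total failure probability is at most $\delta/2+3\eta=\delta$. ∎

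### 5.3 Bounding the Time Lost to Truthfulness

We now consider arbitrary mechanisms. The first lemma is the standard change of measure argument [10], expressed in terms of exposure.

**Lemma 4.** *Let $A$ be $\delta$-correct and $t\ge T_A(\nu)$. Put $a=x_{(j+1)}/v_i$ if $i$ has rank $j\le K$, and $a=x_{(K)}/v_i$ if $i$ is a loser. If $a<1$, then*

$$W_i(t;\nu)\ge\frac{a(1-a)\ln(1/\delta)}{2(\alpha_i-a)^2}.$$

*On a regular instance this is at least $\ln(1/\delta)/(144d_j^2)$ for the winner of rank $j$, and at least $\ln(1/\delta)/(144\Delta_i^2)$ for a loser.*

Proof. Move $\alpha_i$ to a number $\tilde a$ just beyond $a$, obtaining an instance with a different correct assignment. Consider the event of committing by round $t$ to the correct assignment of $\nu$. Its probability is at least $1-\delta$ on $\nu$ and at most $\delta$ on the new instance. The relative entropy between the two laws of the first $t$ rounds is thus at least

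$$(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac12\ln\frac1\delta.$$

A round showing $i$ in a slot of quality $s$ contributes a Bernoulli relative entropy. Bounding it by the $\chi^2$ divergence gives

$$\mathrm{kl}(s\alpha_i,s\tilde a)\le\frac{s(\alpha_i-\tilde a)^2}{\tilde a(1-\tilde a)}.$$

Other observations contribute nothing. Apply the chain rule and let $\tilde a\to a$.

On a regular instance $a\in[1/16,1/2]$, so $a(1-a)\ge1/18$. Also $|\alpha_i-a|$ is at most $2d_j$ or $2\Delta_i$, respectively. ∎

The second lemma is the usual monotonicity condition [12].

**Lemma 5.** *Let a mechanism be $g$-truthful at horizon $t$, and let $\nu,\nu'$ differ only in that $v_i<v_i'$. Then*

$$W_i(t;\nu)\le W_i(t;\nu')+\frac{2g}{\alpha_i(v_i'-v_i)}.$$

Proof. Add the inequality saying that value $v_i$ gains at most $g$ by bidding $v_i'$ to the one with the roles reversed. The payments cancel, leaving $(v_i'-v_i)\alpha_i\big(W_i(t;\nu)-W_i(t;\nu')\big)\le2g$. ∎

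**Theorem 2.** *Fix any instance $\nu'$ and its advertiser $i$ of rank $j\le K$. Let $D$ be its gap $d_j$, and let $\kappa=x_{(j+1)}^2(1-\alpha_i)/2$. For $0<d<D$, obtain $\nu$ by lowering $i$'s value until his score is $x_{(j+1)}+d$. If $M$ is $\delta$-correct and $g$-truthful at some horizon $t\ge T_M(\nu)$, then*

$$s_jT_M(\nu)+\delta t+T_M(\nu')+\frac{2g}{D-d}\ \ge\ \frac{\kappa\ln(1/\delta)}{d^2}. \tag{5}$$

*In particular, if $M$ is truthful and $d^2\le\kappa\ln(1/\delta)/(2T_M(\nu'))$, then*

$$T_M(\nu)\ge\frac{\kappa\ln(1/\delta)}{2(s_j+\delta)\,d^2}. \tag{6}$$

Proof. Write $T=T_M(\nu)$. In lemma 4 we have $\alpha_i-a=d/v_i$ and $av_i^2\ge x_{(j+1)}^2$, while $1-a\ge1-\alpha_i$. Hence $W_i(T;\nu)\ge\kappa\ln(1/\delta)/d^2$. After round $T$, advertiser $i$ holds slot $j$ with probability at least $1-\delta$, so

$$W_i(t;\nu)\ge\frac{\kappa\ln(1/\delta)}{d^2}+(1-\delta)s_j(t-T).$$

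On $\nu'$ he receives quality at most 1 in every round. After round $T_M(\nu')$ he holds slot $j$ with probability at least $1-\delta$, so

$$W_i(t;\nu')\le T_M(\nu')+\big((1-\delta)s_j+\delta\big)t.$$

Lemma 5, with $\alpha_i(v_i'-v_i)=D-d$, gives (5). Taking $t=T$ and $g=0$ gives (6). ∎

Inequality (5) also covers two weaker notions of truthfulness.

- Suppose $M$ is exactly truthful at only one horizon $t$, with $\delta\le1/t$. Then either $T_M(\nu)>t$, or $s_jT_M(\nu)\ge\kappa\ln(1/\delta)/d^2-T_M(\nu')-1$.
- Suppose prices per click lie in $[0,1]$, and at each horizon the true bid is optimal with probability at least $1-\theta$. This is truthfulness with high probability [1], as used in [8]. Utilities lie in $[-t,t]$, so we may take $g=2\theta t$. If also $d\le D/2$, then (6) holds with $s_j+\delta+8\theta/D$ in place of $s_j+\delta$.

### 5.4 The Price of Truthfulness

For comparison we use successive elimination [6], run in the top slot.

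**Lemma 6.** *There is a $\delta$-correct algorithm $A_0$ with*

$$T_{A_0}(\nu)=O\Big(\Lambda\Big(\sum_{j\le K}d_j^{-2}+\sum_{i\text{ loser}}\Delta_i^{-2}\Big)\Big).$$

Proof. Use the intervals of table 2 with $q=1$ and unmodified bids. Let $B$ be the set of advertisers currently dominated by fewer than $K$ others. Call a member of $B$ *active* if he is incomparable with another member. In stage $l$, show each active advertiser in slot 1 until he has $w_l$ samples, and then update the intervals. When nobody is active, $B$ is a chain and so has at most $K$ members. Commit to it in order.

As in theorem 1, with probability at least $1-\delta$ all estimates are within their radii. The winners then always belong to $B$. Since $B$ shrinks and domination grows, an active advertiser was active in all earlier stages. After stage $l$, two incomparable members of $B$ therefore have scores within $2^{2-l}$ of each other.

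It follows that the winner of rank $j$ is inactive once $2^{2-l}<\min\{d_{j-1},d_j\}$, where $d_0=\infty$. Loser $i$ has left $B$ once $2^{2-l}<\Delta_i$, since otherwise all $K$ winners would dominate him. Summing the corresponding values of $w_l$ proves the bound. ∎

**Theorem 3.** *For all $1\le K<N$, all slot qualities and all $\delta\le\min\{1/N,1/16\}$,*

$$\mathrm{PoT}=\Theta(1/\sigma),$$

*with universal constants. On regular instances, TEA attains the upper bound against all $\delta$-correct algorithms simultaneously.*

Proof. For the upper bound, let $A$ be $\delta$-correct and $\nu$ regular. In one round an advertiser receives quality at most 1, and all advertisers together receive at most $K$. Lemma 4 gives

$$T_A(\nu)\ge\frac{\ln(1/\delta)}{144}\max\Big\{\frac1{d_{\min}^2},\ \frac1K\sum_{i\text{ loser}}\frac1{\Delta_i^2}\Big\}.$$

By theorem 1, $T_{\mathrm{TEA}}(\nu)=O(T_A(\nu)/\sigma)$.

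For the lower bound, let $\nu'$ have $\alpha_i=1/4$ and $v_i=1-i/(2N)$. Its consecutive scores differ by $1/(8N)$. Put $d=\frac1{16}\sqrt{\sigma/N^3}$. By (2), $\delta^2\le\sigma\le N$, and so

$$2^{-1/\delta}\le\frac{\delta^{5/2}}{16}\le d\le\frac1{16N},$$

where the first inequality uses $\delta\le1/16$. For $j\le K$, obtain $\nu_j$ from $\nu'$ by lowering $v_j$ to $v_{j+1}+4d$. Then $\nu_j$ has gap $d$ at rank $j$, and its other consecutive gaps are at least $1/(8N)$. All these instances are regular.

Let $Q=\ln(1/\delta)/d^2$. Since $N^3=\sigma/(256d^2)$ and $\sigma\le2$, lemma 6 gives a universal constant $C$ with

$$T_{A_0}(\nu')\le C\sigma Q,\qquad T_{A_0}(\nu_j)\le CQ\quad(j\le K).$$

Suppose a truthful $\delta$-correct mechanism $M$ satisfies $T_M\le P\cdot T_{A_0}$ on regular instances. Let $t=\max_jT_M(\nu_j)\le PCQ$. By lemmas 4 and 5, its exposures satisfy

$$Q/144\le W_j(t;\nu_j)\le W_j(t;\nu')\qquad(j\le K).$$

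Let $m$ attain the minimum in (1), and consider advertisers $K-m+1,\dots,K$ on $\nu'$. In each of the first $T_M(\nu')$ rounds they receive total quality at most $m$. In each later round they hold their correct slots with probability at least $1-\delta$, and otherwise at best the top $m$ slots. Their expected total quality in such a round is at most $m\sigma$. Averaging over these $m$ advertisers,

$$Q/144\le T_M(\nu')+\sigma t\le2PC\sigma Q.$$

Hence $P\ge1/(288C\sigma)$. ∎

By (2), the price is $\Theta(1/s_K)$ whenever $\delta\le s_K$. For $s=(1,0,\dots,0)$ with $K\ge2$, formula (1) gives $\sigma=\delta/(K-1)$. Truthfully ranking the best $K$ advertisers with one real slot therefore has price $\Theta(K/\delta)$.

## 6. CONCLUSIONS AND FUTURE WORK

We determined, up to universal constants and over regular instances, the worst-case factor by which truthfulness in expectation at every horizon lengthens the sampling stage of a slot auction. The factor is governed by the poorest slots and the permitted error probability. Payments cannot reduce it.

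Our results concern the time to commit with probability $1-\delta$. We make no claim about TEA's expected stopping time or about the welfare it loses while sampling. It leaves slots blank, and it inherits from [2] rare but large rebates. It remains open whether the same factor is attainable with nonnegative prices, or with truthfulness in each separate round.
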